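\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\wt}{\widetilde}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\Ree}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Block Encoding of Unknown Hamiltonians\\ from Forward Time Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the cost of block encoding an unknown Hamiltonian $H$ from
uncontrolled, forward-only queries to $e^{-iHt}$. For error $\eps$ and
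$L=\log(1/\eps)$, Kale and Kallaugher achieved normalization $O(L^2)$ with
evolution time $O(L)$ and $O(L^5/\eps)$ queries. We reduce the number of queries
exponentially, to $O(L^2)$, and lower the normalization to $O(L)$.

More generally, with evolution time $T\le L$ and
$d=\lceil L/\log(e+L/T)\rceil$, we obtain normalization $O(d^2/T)$ from
$O(d^2)$ queries. In large dimension both bounds are tight: the normalization
must be $\Omega(d^2/T)$, and attaining it up to a constant factor takes
$\Omega(d^2)$ queries.

The polynomial query overhead also disappears from the applications. An
$\eps$-accurate sample from the Pauli spectrum of $H$ costs
$O(L^2/\norm{H}_2^2)$ queries and $O(L/\norm{H}_2^2)$ time, and the query
complexity of the tolerant testers of Kale and Kallaugher goes from cubic to
quadratic in $1/(\eps_2-\eps_1)$.
\end{abstract}

\section{Introduction}
An unknown Hamiltonian $H$ is usually accessible only through its dynamics. We
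may prepare a state, let it evolve under $e^{-iHt}$ for some $t\ge0$, apply known
gates, and repeat. We cannot run the evolution backwards or condition it on a
control qubit. An algorithm in this model has two costs: its total evolution
time, and its number of queries, which counts how often the evolution is
interrupted.

Many algorithms would be simpler if they could apply $H$ itself. A \emph{block
encoding} permits this. It is a unitary whose top-left block is $\wt H/\alpha$,
where $\wt H$ is $\eps$-close to $H$ and the \emph{normalization} $\alpha$ is
known. Postselecting on this block succeeds with probability proportional to
$\alpha^{-2}$, so the normalization is a third cost. Throughout, $H$ is a
traceless $n$-qubit Hamiltonian with $\norm{H}_\infty\le1$, logarithms are
natural, and $L=\log(1/\eps)$.

\subsection{Block Encoding without Control}
Zhao~\cite{Z25} obtained $H$ as a linear combination of evolutions, simulating
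the required controlled queries with uncontrolled ones. Kale and
Kallaugher~\cite{KK26} combined this with differentiation at Chebyshev nodes, as
in~\cite{CY26}. Their main theorem gives normalization $O(L^2)$, time $O(L)$ and
$O(L^5/\eps)$ queries. From it they derive a sampler for the Pauli spectrum of
$H$ and a family of tolerant property testers.

The factor $1/\eps$ comes from simulating control. The standard
methods~\cite{NSM15,OKSM24,CBW24} cut the evolution into short steps, and their
error falls polynomially with the number of steps. Product formulas of order
above two are unavailable, since they require negative times. Chen~\cite{C26}
performs several transformations of an unknown gate with $\mathrm{poly}(L)$
forward queries, but with costs that depend on the dimension. We know of no
earlier block encoding whose query count is both polylogarithmic in $1/\eps$ and
independent of the dimension.

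\subsection{Our Results}
All of our bounds on block encodings are expressed through
\begin{equation}\label{eq:d}
  d=d(\eps,T)=\left\lceil\frac{L}{\log(e+L/T)}\right\rceil .
\end{equation}

\begin{theorem}[Informal version of Theorem~\ref{thm:block}]\label{thm:inf}
For every $T>0$, an unknown Hamiltonian can be block encoded with error $\eps$
and normalization $O(d+d^2/T)$, using $O(d^2)$ queries of equal duration and
evolution time at most $T$.
\end{theorem}
Two choices of $T$ compare with~\cite{KK26} as follows. The second improves all
three costs at once.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Normalization & Evolution time & Queries\\
\hline
\cite{KK26} & $O(L^2)$ & $O(L)$ & $O(L^5/\eps)$\\
Theorem~\ref{thm:inf}, $T=L$ & $O(L)$ & $L$ & $O(L^2)$\\
Theorem~\ref{thm:inf}, $T=1$ & $O(L^2/\log^2L)$ & $1$ & $O(L^2/\log^2L)$\\
\hline
\end{tabular}
\end{center}

The construction is optimal.
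\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
If $2^n\ge d(d+T)$, every block encoding with error $\eps$, time $T$ and $Q$
queries has normalization
\[
  \alpha=\Omega\Big(d+\frac{d^2}{T}\Big)
  \qquad\text{and}\qquad
  \alpha\ge c\,\frac{d^2}{T}\exp\Big(c\min\Big\{d,\frac{d^2}{Q}\Big\}\Big),
\]
where $c>0$ is an absolute constant.
\end{theorem}
Thus for $T=O(L)$ the best normalization is $\Theta(d^2/T)$, and $\Theta(d^2)$
queries are necessary and sufficient to attain it. Even if $\alpha$ and $T$ may
be arbitrary polynomials in $L$, one needs $\Omega(L^2/\log^3L)$ queries. This
is within a factor $O(\log L)$ of the last row of the table. Earlier lower
bounds for forward-only access~\cite{TW25,GLZ26,ACC26} concern testing, search
and estimation, rather than the cost of precision in a block encoding.

A variant of the construction gives a faster Pauli sampler.
\begin{theorem}[Informal version of Theorem~\ref{thm:sample}]
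A sample from the Pauli spectrum of $H$, accurate to $\eps$ in total variation,
can be drawn with $O(L^2/\norm{H}_2^2)$ queries and $O(L/\norm{H}_2^2)$
evolution time.
\end{theorem}
The corresponding costs in~\cite{KK26} are $O(L^9/(\eps\norm{H}_2^2))$ queries
and $O(L^5/\norm{H}_2^2)$ time. The savings pass to every tester of that paper.

\begin{theorem}[Informal version of Theorem~\ref{thm:test}]
There are $(\eps_1,\eps_2)$-tolerant testers making $\wt O(r/(\eps_2-\eps_1)^2)$
queries, where $r=1$ for locality and certification, $r=s$ for $s$-sparsity,
$r=n\Delta$ for degree at most $\Delta$, and $r=k$ for $k$-juntas and Pauli
dimensionality $k$.
\end{theorem}
The testers of~\cite{KK26} make $\wt O(r/(\eps_2(\eps_2-\eps_1)^3))$ queries, or
$\wt O(1/(\eps_2-\eps_1)^3)$ for certification. We improve their evolution time
by logarithmic factors only, and we make no optimality claim for the sampler or
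the testers.

\subsection{Organization}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim}
fixes the model and the analytic tools. Section~\ref{sec:block} constructs the
block encoding and the sampler. Section~\ref{sec:test} treats property testing,
and Section~\ref{sec:lower} proves the lower bounds.

\section{Technical Overview}\label{sec:overview}
\subsection{Block Encoding via Extrapolation}
As in~\cite{Z25,KK26}, we recover $H$ as the derivative of $e^{-iuH}$ at $u=0$,
using a linear combination of unitaries~\cite{CW12}. Without control, every
branch of the combination uses the same total time $T$. A branch that evolves
the system for time $u$ must therefore dispose of the remaining time $T-u$.

We send this time to half of a maximally entangled dummy pair, which we protect
by reflections spaced at intervals proportional to a step size $s$. This is the
second-order Zeno sequence of~\cite{DKMA25}. The amplitude for the pair to
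survive is an even analytic function of $s$, equal to $1$ at $s=0$. Instead of
making $s$ tiny, we extrapolate to $s=0$. Extrapolation of this kind underlies
multi-product formulas~\cite{CW12,LKW19} and has been applied to the Zeno effect
in~\cite{M24}.

The difficulty is that all branches must share one list of query durations,
while each branch needs its Zeno period to divide $T-u$. Refining the schedules
of all branches would waste queries. We keep a single grid of $m=O(d^2)$ equal
slots and let the system absorb whatever the dummy cannot. The realizable pairs
$(u,s)$ then form an irregular set, on which $u$ is finely resolved only when
$s$ is small. Our main lemma shows that this set still determines the derivative
at $(0,0)$, with weights of bounded total size.

\subsection{Pauli Sampling}
Sampling directly from the block encoding would pay for the whole circuit in
every failed attempt. Instead, we begin with one short query and test whether
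the entangled state has changed, in the spirit of the postselection
in~\cite{KL25}. Usually it has not, and the attempt ends cheaply. Otherwise we
hold a finite difference of the evolution. A second stage turns this difference
into a derivative, and it succeeds with constant probability.

\subsection{Lower Bounds}
We run the circuit on a diagonal Hamiltonian whose blocks equal $g$ with
probability $p$ and $0$ otherwise. A similar ensemble appears in~\cite{ACC26}.
The averaged zero block is a polynomial in $p$, as in the polynomial
method~\cite{BBC01}, and is analytic in $g$. For real $p$ and $g$ it must be
close to roughly $ge^{-iTpg}/\alpha$, and we continue this relation to negative
$p$ and imaginary $g$.

When $\Imm g<0$, the marked blocks absorb amplitude. Absorption destroys
Grover-type speedups, as in bomb query complexity~\cite{LL16}. We show that it
limits the growth of the averaged block to $e^{O(Q|p|)}$, whereas the target
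grows like $e^{T|pg|}$. Jensen's inequality shows that the approximation
persists up to $|g|\approx d^2/T$, which forces $Q\gtrsim d^2$.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{Y}_\infty$ for the operator norm and
$\norm{Y}_2=(2^{-n}\operatorname{Tr}Y^\dagger Y)^{1/2}$. Let $\ket\Phi$ be the
maximally entangled state of two $n$-qubit registers, and let
$\ket Y=(I\otimes Y)\ket\Phi$. This vector has norm $\norm{Y}_2$, and the vectors
$\ket P$ for Pauli strings $P$ form the Bell basis. The \emph{Pauli spectrum} of
$H=\sum_Ph_PP\ne0$ is the distribution $h_P^2/\norm{H}_2^2$.

\subsection{Block encodings}
\begin{definition}
An \emph{evolution circuit} with $Q$ queries and time $T$ is a unitary
\[
  V_Q(I\otimes e^{-iHt_Q})V_{Q-1}\cdots V_1(I\otimes e^{-iHt_1})V_0,
  \qquad t_i\ge0,\quad \sum_i t_i=T,
\]
where the unitaries $V_i$ are independent of $H$ and act on the system and any
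number of ancillas. Its \emph{zero block} $Z(H)$ is obtained by preparing and
projecting the ancillas in $\ket{0\cdots0}$. The circuit is an
\emph{$(\alpha,\eps)$-block encoding} if $\norm{\alpha Z(H)-H}_\infty\le\eps$
for every traceless $H$ with $\norm{H}_\infty\le1$.
\end{definition}
This is the notion of~\cite{GSLW19} that is used in~\cite{KK26}. It allows no
$H$-dependent global phase, and our lower bounds use this.

\subsection{Polynomials and analytic functions}
The following facts are classical; see~\cite{BE95,R95}.
\begin{fact}\label{fact:classical}
Let $P$ be a polynomial of degree at most $D$.
\begin{enumerate}
\item (Markov) $\max_{[0,\ell]}|P'|\le(2D^2/\ell)\max_{[0,\ell]}|P|$.
\item (Bernstein--Walsh) For complex $p$,
  $|P(p)|\le e^{2D\sqrt{|p|}}\max_{[0,1]}|P|$.
\item (Two constants) If $\varphi$ is entire, $|\varphi|\le B$ on
  $\{\Imm g\le0\}$, and $|\varphi|\le\eps$ on $[-1,1]$, then
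  $|\varphi(g)|\le\sqrt{\eps B}$ whenever $|g|\le1$ and $\Imm g\le0$.
\end{enumerate}
\end{fact}
In the second item, the usual growth factor is $(a+\sqrt{a^2-1})^D$ with
$a=|p|+|1-p|\le1+2|p|$. We obtain weights from the Hahn--Banach theorem in the
following form. They can be computed by linear programming.

\begin{fact}\label{fact:dual}
Let $\phi$ be a linear functional on a space of real polynomials, and let
$\Lambda$ be a finite set of points. If $|\phi(P)|\le C\max_\Lambda|P|$ for all
$P$, then there are real weights with $\norm{w}_1\le C$ and
$\phi(P)=\sum_{v\in\Lambda}w_vP(v)$ for all $P$.
\end{fact}

The next lemma is a consequence of sharper results of Rakhmanov~\cite{R07}.
Appendix~\ref{app} gives a short derivation from the Coppersmith--Rivlin
inequality.
\begin{lemma}\label{lem:grid}
There is an absolute constant $K\ge1$ with the following property. Let $P$ be a
real polynomial of degree at most $D$, where $D\ge1$, with $|P|\le1$ on
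$\{0,1,\dots,\ell\}$. Then $|P(x)|\le K$ for every real $x$ with
$\min\{x,\ell-x\}\ge KD^2/\ell$.
\end{lemma}

\section{Block Encoding and Spectrum Sampling}\label{sec:block}
This section proves the following two theorems.

\begin{theorem}\label{thm:block}
Let $\eps\in(0,1/4]$, $T>0$ and $d=d(\eps,T)$. There is an evolution circuit
with $O(d^2)$ queries of equal duration, time at most $T$, and $2n+O(\log(2d))$
ancillas, whose zero block is $\wt H/\alpha$ with $\alpha=O(d+d^2/T)$ and
\[
  \norm{\wt H-H}_\infty\le\eps\norm{H}_\infty,\qquad
  \norm{\wt H-H}_2\le\eps\norm{H}_2 .
\]
For any known $H_0$ with $\norm{H_0}_\infty\le1$, the same resources suffice to
block encode $H-H_0$ with error $\eps$ in operator norm.
\end{theorem}

\begin{theorem}\label{thm:sample}
Let $\gamma,\delta\in(0,1/2)$ and $H\ne0$. One can sample from a distribution
within total variation distance $\gamma$ of the Pauli spectrum of $H$. With
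probability at least $1-\delta$, this uses
\[
  O\Big(\frac{\log^2(2/\gamma)}{\norm{H}_2^2}\log\frac1\delta\Big)
  \text{ queries and }
  O\Big(\frac{\log(2/\gamma)}{\norm{H}_2^2}\log\frac1\delta\Big)
  \text{ evolution time.}
\]
\end{theorem}

We begin with the dummy pair. Put $R=2\ket\Phi\bra\Phi-I$, $A=I\otimes H$ and
$B=RAR$, and define
\[
  W(s)=e^{-isA}\,R\,e^{-2isA}\,R\,e^{-isA}=e^{-isA}e^{-2isB}e^{-isA}.
\]
For $s>0$ this uses forward evolution for time $4s$.

\begin{lemma}\label{lem:zeno}
There is a function $F(t,s)$, holomorphic for $t\in\mathbb{C}$ and $|s|\le1/10$,
such that:
\begin{enumerate}
\item $F(4sr,s)=\bra\Phi W(s)^r\ket\Phi$ for every integer $r\ge0$;
\item $F(t,-s)=F(t,s)$ and $F(t,0)=1$;
\item $|F(t,s)-1|\le(e^{3|t|}-1)\norm{H}_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|s|\le1/10$ we have $\norm{W(s)-I}_\infty\le e^{4|s|}-1\le5|s|\le1/2$. So
$\log W(s)$ is defined by its power series, and
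$\norm{\log W(s)v}\le2\norm{(W(s)-I)v}$ for every vector $v$. Set
\[
  Y(s)=\frac{i}{4s}\log W(s),\qquad F(t,s)=\bra\Phi e^{-itY(s)}\ket\Phi .
\]
The singularity at $s=0$ is removable, with $Y(0)=(A+B)/2$, and
$\norm{Y(s)}_\infty\le3$. The first claim is immediate.

Since $W(-s)=W(s)^{-1}$, the function $Y$ is even. Since $H$ is traceless,
$A\ket\Phi$ is orthogonal to $\ket\Phi$, and so $B\ket\Phi=-A\ket\Phi$. Hence
$Y(0)\ket\Phi=0$, which gives the second claim.

Both $A\ket\Phi$ and $B\ket\Phi$ have norm $\norm{H}_2$. Expanding the three
exponentials in $W(s)$ therefore gives
$\norm{(W(s)-I)\ket\Phi}\le(e^{4|s|}-1)\norm{H}_2$. It follows that
$\norm{Y(s)^r\ket\Phi}\le3^r\norm{H}_2$ for $r\ge1$. Summing the exponential
series gives the third claim.
\end{proof}

We next construct the weights. Given an integer $D\ge1$, let $J$ be the least
odd integer with $J^2\ge8KD^2$, and let
\[
  m=12J^2,\qquad
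  \Lambda=\{(x,j)\in\Zbb^2:\ 1\le j\le J,\ \ 0\le x\le m,\ \ x\equiv m\ (\mathrm{mod}\ 4j)\}.
\]
Note that $96KD^2\le m=O(D^2)$. The pair $(x,j)$ will describe the branch that
gives $x$ slots to the system and uses a Zeno period of $4j$ slots for the rest.

\begin{lemma}\label{lem:weights}
There are real weights $w,w'$ on $\Lambda$ with $\norm{w}_1\le K$ and
$\norm{w'}_1\le K^2$ such that every polynomial $P(x,y)$ of total degree at most
$D$ satisfies
\[
  \sum_{(x,j)\in\Lambda}w_{x,j}P(x,j^2)=\partial_xP(0,0),\qquad
  \sum_{(x,j)\in\Lambda}w'_{x,j}P(x,j^2)=P(0,0).
\]
\end{lemma}
\begin{proof}
Let $P$ be real, with $|P(x,j^2)|\le1$ on $\Lambda$. By Fact~\ref{fact:dual}, it
suffices to show that $|\partial_xP(0,0)|\le K$ and $|P(0,0)|\le K^2$.

Fix $1\le j\le J$. The admissible values of $x$ form a progression of difference
$4j$. It starts below $4j$, ends at $m$, and has
$\ell=\lfloor m/(4j)\rfloor\ge m/(8j)$ steps. After rescaling,
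Lemma~\ref{lem:grid} applies to every real $x$ whose distance inside both ends
is at least
\[
  4j\cdot\frac{KD^2}{\ell}\le\frac{32KD^2}{m}\,j^2\le j^2 .
\]
Hence $|P(x,j^2)|\le K$ for all real $x\in[5j^2,m-j^2]$.

Now fix $v\in[0,m/2]$ and let $q(j)=P(v+5j^2,j^2)$, an even polynomial of degree
at most $2D$. Since $v+6J^2\le m$, the previous paragraph gives $|q(j)|\le K$ at
all odd integers in $[-J,J]$. These form a progression with $J$ steps and
midpoint $0$. As $J/2\ge K(2D)^2/J$, Lemma~\ref{lem:grid} gives
$|P(v,0)|=|q(0)|\le K^2$.

This holds for all $v\in[0,m/2]$, so Markov's inequality gives
$|\partial_xP(0,0)|\le4D^2K^2/m\le K$.
\end{proof}

By linearity, these identities also hold for polynomials with complex matrix
coefficients. We can now build the circuit.

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $T_0=\min\{T,L\}$ and $D=Cd$, for a large integer constant $C$ to be chosen.
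Put $\vartheta=T_0/D$; our choice will ensure $\vartheta\le1/2$. Let
$\tau=T_0/m$ and
\[
  G(u,s)=e^{-iuH}F(T_0-u,s).
\]

\emph{The circuit.} We use a selector register with basis $\Lambda$ and a dummy
pair, which is prepared in $\ket\Phi$ at the start and unprepared at the end.
There are $m$ queries, each of duration $\tau$. On branch $(x,j)$, the first $x$
queries act on the system. The other $m-x$ act on the second half of the dummy
pair, with reflections $R$ inserted so as to apply $W(j\tau)^{(m-x)/(4j)}$. The
routing uses swaps and reflections controlled by the selector, so the queries
themselves are uncontrolled. By Lemma~\ref{lem:zeno}, the zero block on this
branch is $G(x\tau,j\tau)$.

Prepare the selector with amplitudes $(|w_{x,j}|/\norm{w}_1)^{1/2}$, apply the
phase $i\operatorname{sgn}(w_{x,j})$, run the branches, and undo the
preparation. The zero block is $\wt H/\alpha$, where
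\[
  \wt H=\frac i\tau\sum_{(x,j)\in\Lambda}w_{x,j}G(x\tau,j\tau),\qquad
  \alpha=\frac{\norm{w}_1}{\tau}=O\Big(\frac{d^2}{T_0}\Big).
\]
Since $d\le2L$, we have $\alpha=O(d+d^2/T)$. The selector has $O(\log(2d))$
qubits.

\emph{The error.} Let $\nu$ be either $\norm{\cdot}_\infty$ or $\norm{\cdot}_2$.
In both cases $\nu(I)=1$, $\norm{H}_2\le\nu(H)\le1$, and $\nu(H^r)\le\nu(H)$ for
$r\ge1$. Write $G-I=(e^{-iuH}-I)F+(F-1)I$. For $|u|\le D$ and $|s|\le1/10$,
Lemma~\ref{lem:zeno} gives
\[
  \nu(G(u,s)-I)\le e^{|u|+3|T_0-u|}\nu(H)\le e^{7D}\nu(H).
\]
As $G$ is even in $s$, we can write $G-I=\sum_{a,b\ge0}G_{ab}u^as^{2b}$, and
Cauchy's estimates give $\nu(G_{ab})\le e^{7D}D^{-a}10^{2b}\nu(H)$.

At a node $(u,s)=(x\tau,j\tau)$ we have $u/D\le\vartheta$ and
$10s\le T_0/J\le\vartheta$. The terms with $a+b>D$ therefore have total
$\nu$-norm at most
\begin{equation}\label{eq:tail}
  e^{7D}\nu(H)\sum_{r>D}(r+1)\vartheta^r\le8De^{7D}\vartheta^{D+1}\nu(H).
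\end{equation}
The remaining terms of $G$ form a polynomial of total degree at most $D$ in
$(x,j^2)$. By Lemma~\ref{lem:weights}, its weighted sum is exactly
$\tau\,\partial_uG(0,0)=-i\tau H$, since $G(u,0)=e^{-iuH}$. Using
$D\vartheta/\tau=m$, we conclude that
\[
  \nu(\wt H-H)\le8Km\,e^{7D}\vartheta^D\nu(H)\le(C_1\vartheta)^D\nu(H)
\]
for an absolute constant $C_1\ge2$.

\emph{The choice of $C$.} Let $r=L/T_0\ge1$ and $\lambda=\log(e+r)$, so that
$d\ge L/\lambda$. Since $r\ge(e+r)/4$ and $\lambda\le\sqrt{e+r}$,
\[
  \vartheta^{-1}\ge Cr/\lambda\ge(C/4)e^{\lambda/2}.
\]
For $C\ge4C_1$ this gives $\vartheta\le1/2$ and
$(C_1\vartheta)^D\le e^{-\lambda D/2}\le\eps$.

\emph{The difference $H-H_0$.} Add a second copy of $\Lambda$ to the selector,
with coefficients $-w'_{x,j}$. On these branches, also apply a known unitary
whose zero block is $H_0$. All branches share the same $m$ queries. The result
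encodes $\wt H-H_0\sum w'_{x,j}G(x\tau,j\tau)$, with normalization at most
$\alpha+K^2$. By Lemma~\ref{lem:weights}, the last sum differs from $G(0,0)=I$
by at most $K^2$ times the bound in~\eqref{eq:tail}. Enlarging $C_1$ absorbs
this error.
\end{proof}

The sampler uses weights that turn a finite difference into a derivative.

\begin{lemma}\label{lem:difference}
Let $D\ge1$ and $m=4D^2$. There are real $a_0,\dots,a_m$ with $\norm{a}_1\le3$
such that $\sum_xa_x(P(x+1)-P(x))=P'(0)$ for every polynomial $P$ of degree at
most $D$.
\end{lemma}
\begin{proof}
Let $q(x)=P(x+1)-P(x)$. Then $P'(0)=\sum_{r\ge0}\beta_rq^{(r)}(0)$, where
$t/(e^t-1)=\sum_r\beta_rt^r$ and $|\beta_r|\le1$. Suppose that $|q|\le1$ on
$\{0,\dots,m\}$, and put $S=\max_{[0,m]}|q|$. Markov's inequality gives
$|q^{(r)}|\le2^{-r}S$ on $[0,m]$. Every point is within $1/2$ of an integer, so
$S\le1+S/4$. Hence $|P'(0)|\le2S\le3$, and Fact~\ref{fact:dual} applies.
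\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Set $D=\lceil\log(24/\gamma)\rceil$, $m=4D^2$, $\tau=1/(100D)$,
$U=e^{-i\tau H}$ and $z=2^{-n}\operatorname{Tr}U$. Repeat the following until
there is an output.
\begin{enumerate}
\item Prepare $\ket U$ and measure the projector onto $\ket\Phi$. If the outcome
is $\ket\Phi$, abandon the attempt. Otherwise the unnormalized state is
$\ket{U-zI}$.
\item Prepare a dummy pair in $\ket\Phi$ and a selector with amplitudes
$(|a_x|/\norm{a}_1)^{1/2}$. Make $m$ queries to $U$. On branch $x$, the first
$x$ act on the second half of the state from step~1, and the rest act on the
dummy pair. After each query, check that the dummy pair is in $\ket\Phi$.
Finally, project the selector onto the state with amplitudes
$\operatorname{sgn}(a_x)(|a_x|/\norm{a}_1)^{1/2}$. If any projection fails,
abandon the attempt.
\item Measure in the Bell basis, and output the result unless it is the
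identity.
\end{enumerate}

Tracelessness gives $|z-1|\le\tau^2\norm{H}_2^2/2$. Let $X=-i\tau H-(\log z)I$,
so that $U=ze^X$, $\norm{X}_\infty\le2\tau$ and
$\norm{X}_2\le2\tau\norm{H}_2$. Step~2 applies
$\sum_xa_xz^{m-x}U^x/\norm{a}_1$. The unnormalized state after it is therefore
$z^{m+1}\ket{\wt X}/\norm{a}_1$, where
\[
  \wt X=\sum_xa_x\big(e^{(x+1)X}-e^{xX}\big)
  =X+\sum_{r>D}\frac{X^r}{r!}\sum_xa_x\big((x+1)^r-x^r\big)
\]
by Lemma~\ref{lem:difference}. We have $(x+1)^r-x^r\le r(m+1)^{r-1}$ and
$(m+1)\norm{X}_\infty\le D/10$. Hence
\[
  \norm{\wt X-X}_2\le3\norm{X}_2\sum_{r\ge D}\frac{(D/10)^r}{r!}
  \le12\tau e^{-D}\norm{H}_2 .
\]
So the traceless part of $\wt X$ is $-i\tau(H+E)$ with
$\norm{E}_2\le\gamma\norm{H}_2/2$. The normalized vectors $\ket{H+E}$ and
$\ket H$ are within distance $\gamma$, which proves the total variation bound.

Since $|z|^{2(m+1)}\ge0.99$, an attempt produces an output with probability at
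least $\tau^2\norm{H}_2^2/20$. It enters step~2 with probability
$1-|z|^2\le\tau^2\norm{H}_2^2$. Thus each run of step~2 leads to an output with
probability at least $1/20$. With probability at least $1-\delta$, there are
$O(\tau^{-2}\norm{H}_2^{-2}\log(1/\delta))$ attempts and $O(\log(1/\delta))$
runs of step~2. The number of queries is then
$O(D^2\norm{H}_2^{-2}\log(1/\delta))$, and each lasts $\tau$.
\end{proof}

\section{Property Testing}\label{sec:test}
An $(\eps_1,\eps_2,\delta)$-tester for a property accepts if $H$ is within
$\eps_1$ of it in $\norm{\cdot}_2$, and rejects if $H$ is at distance at least
$\eps_2$, each with probability at least $1-\delta$. We use the properties and
the reductions of~\cite[Section~5]{KK26} without change.

\begin{theorem}\label{thm:test}
Let $0<\eps_1<\eps_2<1$, $\eta=\eps_2-\eps_1$ and $\delta\in(0,1/2)$. Take $r=1$
for $k$-locality, $r=s$ for $s$-sparsity, $r=n\Delta$ for
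$\Delta$-degree-boundedness, and $r=k$ for $k$-juntas and Pauli dimensionality
$k$. Each of these properties has an $(\eps_1,\eps_2,\delta)$-tester using
\[
  O\Big(\frac r{\eta^2}\log^2\frac r{\delta\eta}\,\log^2\frac2\eta\Big)
  \text{ queries and }
  O\Big(\frac r{\eta^2}\log^2\frac r{\delta\eta}\,\log\frac2\eta\Big)
  \text{ evolution time.}
\]
Equality to a known $H_0$ has a tester using
$O(\eta^{-2}\log(1/\delta)\log^4(2/\eta))$ queries and
$O(\eta^{-2}\log(1/\delta)\log^3(2/\eta))$ evolution time.
\end{theorem}
\begin{proof}
For the first five properties, the testers of~\cite{KK26} access $H$ in two
ways. They first estimate $\norm{H}_2^2$, using $O(\eta^{-2}\log(1/\delta))$
queries and time. Unless this already decides the test, they then draw
\[
  N=O\Big(\frac{r\norm{H}_2^2}{\eta^2}\log\frac r{\delta\eta}\Big)
\]
independent samples. Correctness requires only that the sampled distribution be
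within $\gamma=(\eps_2^2-\eps_1^2)/100\ge\eta^2/100$ of the Pauli spectrum. Draw
each sample using Theorem~\ref{thm:sample} with failure probability of order
$\delta/N$, and add up the costs.

The certification algorithm of~\cite{KK26} makes
$O(\alpha^2\eta^{-2}\log(1/\delta))$ uses of a block encoding of $H-H_0$ with
error $\eta/4$ and normalization $\alpha\ge2$. Apply Theorem~\ref{thm:block}
with $\eps=\eta/4$ and $T=L$, increasing the normalization to $2$ if necessary.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Suppose that
an evolution circuit with $Q$ queries and time $T$ is an $(\alpha,\eps)$-block
encoding, where $\eps\in(0,1/4]$. Let $d=d(\eps,T)$, and assume that
$2^n\ge d(d+T)$. Then
\[
  \alpha\ge c\Big(d+\frac{d^2}T\Big)
  \qquad\text{and}\qquad
  \alpha\ge c\,\frac{d^2}T\exp\Big(c\min\Big\{d,\frac{d^2}Q\Big\}\Big).
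\]
\end{theorem}

Taking $\norm{H}_\infty=1$ and using $\norm{Z(H)}_\infty\le1$ and
$\norm{Z(H)-Z(0)}_\infty\le T$, we find
\begin{equation}\label{eq:trivial}
  \alpha\ge3/4,\qquad\alpha T\ge1/2 .
\end{equation}
This proves the theorem when $d$ is bounded. From now on we assume that $d$
exceeds a sufficiently large constant. With $\lambda=\log(e+L/T)$, we then have
$d\le2L/\lambda\le2L$.

Let $M$ be a power of two with $4\le M\le2^n$. Split the computational basis
into $M$ blocks of equal size, with projectors $\Pi_0,\dots,\Pi_{M-1}$. For
$b\in\{0,1\}^{M-1}$ and $g\in\mathbb{C}$, put
\[
  H_{b,g}=g\Big(\Pi_0+\sum_{i\ge1}b_i\Pi_i\Big),\qquad
  \mu=2^{-n}\operatorname{Tr}H_{b,g}=\frac{g(1+|b|)}M .
\]
Fix a basis vector in block $0$, and let $f_b(g)$ be the corresponding diagonal
entry of $Z(H_{b,g})$. This is an entire function of $g$, although the circuit
is unitary only for real $g$. Define
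\[
  f(p,g)=\sum_bp^{|b|}(1-p)^{M-1-|b|}f_b(g).
\]

For $g\in[-1,1]$, the matrix $H_{b,g}-\mu I$ is a valid input. Because the
queries are uncontrolled, $Z(H_{b,g}-\mu I)=e^{iT\mu}Z(H_{b,g})$. Hence
$|\alpha f_b(g)-(g-\mu)e^{-iT\mu}|\le\eps$. Averaging $(g-\mu)e^{-iT\mu}$ with
the weights used in $f$ gives
\begin{equation}\label{eq:target}
  f_\star(p,g)=g\Big(1-\frac1M\Big)(1-p)\,\omega\,(1-p+p\omega)^{M-2},
  \qquad\omega=e^{-iTg/M}.
\end{equation}
The error $E=\alpha f-f_\star$ is entire in $g$, and is a polynomial of degree
less than $M$ in $p$. For $p\in[0,1]$ it is an average over $b$, and so
\begin{equation}\label{eq:E}
  |E(p,g)|\le
  \begin{cases}
    \eps & \text{if } g\in[-1,1],\\
    \alpha+|g| & \text{if }\Imm g\le0,\\
    (\alpha+|g|)e^{T|g|} & \text{for all } g\in\mathbb{C}.
  \end{cases}
\end{equation}

We first bound the growth of $f$ for complex $p$. This is the only place where
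the number of queries enters. The proof represents the average over $b$ by an
auxiliary register, as in the compressed oracle method~\cite{Zh19}.

\begin{lemma}\label{lem:absorb}
If $|p|\le1$ and $\Imm g<0$, then
$|f(p,g)|\le\exp\big(9Q|p||g|/|\Imm g|\big)$.
\end{lemma}
\begin{proof}
Choose $\kappa$ with $\kappa^2=p(1-p)$, and let
$N=\left(\begin{smallmatrix}p&\kappa\\ \kappa&1-p\end{smallmatrix}\right)$. Then
$N^2=N$ and $\bra0N\ket0=p$. Adjoin $M-1$ qubits, prepared and projected in
$\ket0$, and let $N_i$ be $N$ acting on the $i$th. The $N_i$ are commuting
idempotents. So substituting $N_i$ for $b_i$ in the circuit computes $f(p,g)$
exactly.

Under this substitution, a query of duration $t>0$ becomes
\[
  w\Pi_0\otimes I+\sum_{i\ge1}\Pi_i\otimes\big(I-(1-w)N_i\big),
  \qquad w=e^{-igt},\quad|w|<1 .
\]
All other gates are unitary. It therefore suffices to show that
$\norm{I-(1-w)N}_\infty\le1+9|p||g|/|\Imm g|$. Write
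\[
  I-(1-w)N=S-(1-w)p\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
  S=\begin{pmatrix}1&-(1-w)\kappa\\-(1-w)\kappa&w\end{pmatrix}.
\]
Let $\beta=|(1-w)\kappa|$. For a unit vector $v=(v_0,v_1)$,
\[
  \norm{Sv}^2\le1-(1-|w|^2)|v_1|^2+4\beta|v_1|+\beta^2
  \le1+\frac{5\beta^2}{1-|w|^2}.
\]
Since $|\kappa|^2\le2|p|$, this gives $\norm{S}_\infty\le1+5|p|\chi$, where
$\chi=|1-w|^2/(1-|w|^2)$. With $a=t|\Imm g|$ and $\theta=t|\Ree g|$,
\[
  \chi=\tanh\frac a2+\frac{1-\cos\theta}{\sinh a}\le1+\frac\theta a .
\]
Hence $\norm{I-(1-w)N}_\infty\le1+|p|(7+5|\Ree g|/|\Imm g|)$. The
Cauchy--Schwarz inequality and $7^2+5^2<9^2$ finish the proof.
\end{proof}

Next we extend the approximation from the interval $[-1,1]$ to a half-disc.

\begin{lemma}\label{lem:halfdisc}
Let $\rho_0=\max\{1,d/(36T)\}$. If $p\in[0,1]$, $|g|\le\rho_0$ and $\Imm g\le0$,
then $|E(p,g)|\le\alpha e^{-d/5}$.
\end{lemma}
\begin{proof}
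Suppose first that $\rho_0=1$. By~\eqref{eq:E}, the function $E(p,g)/(g-i)$ is
bounded by $\alpha+1$ on the lower half-plane and by $\eps$ on $[-1,1]$. The
two-constants bound needs analyticity only on the closed lower half-plane, so it
applies. With~\eqref{eq:trivial}, it gives
$|E|\le2\sqrt{\eps(\alpha+1)}\le4\alpha e^{-d/4}$.

Now suppose that $\rho_0>1$. Consider $\zeta\mapsto E(p,(\zeta+\zeta^{-1})/2)$
on the annulus $1\le|\zeta|\le3e\rho_0$. On the inner circle it is at most
$\eps$. On the outer circle, \eqref{eq:trivial} and~\eqref{eq:E} bound it by
\[
  (\alpha+9\rho_0)e^{9T\rho_0}\le\alpha(1+d/2)e^{d/4}.
\]
We have $\log(3e\rho_0)\le\lambda$, because $d\le2L$. Hadamard's three-circles
theorem thus bounds the function on $|\zeta|=3\rho_0$ by
\[
  \eps^{1/\lambda}\,\alpha(1+d/2)e^{d/4}\le\alpha(1+d/2)e^{-d/4}.
\]
The image of this circle is an ellipse enclosing the disc $|g|\le\rho_0$, so the
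maximum principle extends the bound to that disc. In both cases the claim
follows because $d$ is large.
\end{proof}

The two lemmas are combined on a disc tangent to the real axis.

\begin{lemma}\label{lem:jensen}
Let $0<\rho\le\rho_0$ and $0\le y\le d/130-1$, and put
\[
  \Gamma=\frac{\rho d}{130(1+y)},\qquad\xi=\frac y{T\Gamma}.
\]
Let $M$ be the least power of two with $M\ge\max\{4,T\Gamma\}$. Suppose that
$M\le2^n$, $\xi\le1/2$ and $2M\sqrt{\xi\rho/\Gamma}\le d/10$. Then
$\alpha e^{18Q\xi}>\frac\Gamma8e^{y/8}$.
\end{lemma}
\begin{proof}
Suppose not. For $|\zeta|\le1$ let
\[
  p=-\xi(1+\zeta),\qquad g=-i\Gamma(1+\zeta),\qquad\psi(\zeta)=E(p,g).
\]
On this disc $|p|\le1$ and $|1+\zeta|^2\le2\Ree(1+\zeta)$, so
$|p||g|\le2\xi|\Imm g|$. Lemma~\ref{lem:absorb} and our assumption give
$\alpha|f|\le\frac\Gamma8e^{y/8}$ throughout the disc. We estimate $\psi$ in
three places.

\emph{On the unit circle.} We have $|\omega|\le1$ and $|1-\omega|\le T|g|/M$.
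By~\eqref{eq:target}, $|f_\star|\le4\Gamma e^{T|p||g|}\le4\Gamma e^{4y}$. Hence
$|\psi|\le5\Gamma e^{4y}$.

\emph{On the arc where $|1+\zeta|\le\rho/\Gamma$.} Since $\rho\le\Gamma$, this
arc makes up at least a fraction $\rho/(\pi\Gamma)$ of the circle. On it,
$|g|\le\rho$ and $|p|\le\xi\rho/\Gamma$. Lemma~\ref{lem:halfdisc} and the
Bernstein--Walsh inequality in $p$ give
\[
  |\psi|\le\alpha\exp\big(-d/5+2M\sqrt{\xi\rho/\Gamma}\big)
  \le\alpha e^{-d/10}\le5\Gamma e^{4y}e^{-d/10}.
\]

\emph{At the center.} Here $\omega=e^{-T\Gamma/M}\ge1/e$ and
$1-\omega\ge T\Gamma/(2M)$. Using $\log(1+v)\ge v/2$ on $[0,1]$ and
$M-2\ge M/2$,
\[
  |f_\star|\ge\frac{3\Gamma}{4e}\big(1+\xi(1-\omega)\big)^{M-2}
  \ge\frac\Gamma4e^{y/8}.
\]
Hence $|\psi(0)|\ge\Gamma/8$.

By Jensen's inequality, $\log|\psi(0)|$ is at most the mean of $\log|\psi|$ over
the circle. Therefore
\[
  \frac{13}\pi(1+y)=\frac\rho{\pi\Gamma}\cdot\frac d{10}\le4y+\log40 .
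\]
This is false, since $13/\pi>4>\log40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first bound, apply Lemma~\ref{lem:jensen} with $\rho=\rho_0$ and $y=0$.
Then $\xi=0$ and $T\Gamma\le d(d+T)\le2^n$, so the hypotheses hold. We obtain
$\alpha>\rho_0d/1040=\Omega(d+d^2/T)$.

For the second bound, let $y=10^{-7}\min\{d,d^2/Q\}$. If $y<1$, the claim
follows from the first bound. Otherwise take $\rho=d/(36T)$. Then
$1+y\le d/130$ and
\[
  T\Gamma=\frac{d^2}{4680(1+y)}\ge\frac{d^2}{9360y}\ge1000\max\{d,Q\}.
\]
It follows that $\xi\le1/2$, that $M\le2T\Gamma\le d^2\le2^n$, and that
\[
  2M\sqrt{\xi\rho/\Gamma}\le4\sqrt{y\rho T}=\tfrac23\sqrt{yd}\le d/10 .
\]
Moreover, $18Q\xi=18Qy/(T\Gamma)\le y/16$. Lemma~\ref{lem:jensen} now gives
\[
  \alpha>\frac\Gamma8e^{y/16}=\frac{d^2}{37440\,T}\cdot\frac{e^{y/16}}{1+y}
  =\Omega\Big(\frac{d^2}Te^{y/32}\Big).\qedhere
\]
\end{proof}

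The two consequences stated in the introduction follow. If $\alpha=O(d^2/T)$,
then $\min\{d,d^2/Q\}=O(1)$, and so $Q=\Omega(d^2)$. If $\alpha$ and $T$ are at
most polynomial in $L$, then~\eqref{eq:trivial} gives $d=\Omega(L/\log L)$. The
theorem gives $\min\{d,d^2/Q\}=O(\log L)$, and so $Q=\Omega(L^2/\log^3L)$.

\appendix
\section{Polynomials Bounded on a Grid}\label{app}
We use the inequality of Coppersmith and Rivlin~\cite{CR92}, in the form quoted
in~\cite{BCWZ99}. There are absolute constants $a,b>0$ such that, for
$\ell\ge D$, every real polynomial of degree at most $D$ that is bounded by $1$
on $\{0,\dots,\ell\}$ is bounded by $ae^{bD^2/\ell}$ on $[0,\ell]$. We also use
Bernstein's inequality $\max|h'|\le k\max|h|$ for trigonometric polynomials $h$
of degree at most $k$.

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Take $K=\max\{ae^b,\,25(b+1)^2,\,16\pi^2\}$, and let $x_*$ be the given point.
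Its existence forces $\ell\ge D$. Put $u=D^2/\ell$. If $u\le1$, the
Coppersmith--Rivlin inequality already gives the claim, so assume that $u>1$.

Write $x(\theta)=\ell\sin^2(\theta/2)$ and $x_*=x(\theta_*)$, and put
$\sigma=\sqrt KD/\ell$. The hypothesis on $x_*$ implies that $\theta_*$ is at
distance at least $2\sigma$ from $\pi\Zbb$. In particular, $\sigma\le\pi/4$.
With $r=\lceil5/\sigma\rceil$ and $q=\lceil bu\rceil$, define
\[
  h(\theta)=P(x(\theta))
  \left(\frac{\sin r(\theta-\theta_*)}{r\sin(\theta-\theta_*)}\right)^q .
\]
The second factor is a trigonometric polynomial of degree
$(r-1)q\le5(b+1)D/\sqrt K\le D$. It is bounded by $1$ in modulus and equals $1$
at $\theta_*$. So $h$ has degree at most $2D$, $h(\theta_*)=P(x_*)$, and
$|h(\theta)|\le1$ whenever $x(\theta)$ is an integer.

Let $S=\max|h|$, attained at $\theta_1$. Suppose that $\theta_1$ is within
$\sigma$ of $\pi\Zbb$. Then $r|\sin(\theta_1-\theta_*)|\ge10/\pi>e$, and so
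$S\le ae^{bu}e^{-q}\le a$.

Otherwise, $\theta_1$ lies in an interval of length at least $\pi/2$ on which
$|x'(\theta)|\ge\ell\sigma/\pi=\sqrt KD/\pi$. Some point within
$\pi/(\sqrt KD)$ of $\theta_1$ therefore has $x(\theta)$ equal to an integer.
Bernstein's inequality gives $S\le1+2\pi S/\sqrt K\le1+S/2$, and so $S\le2$. In
both cases $|P(x_*)|\le S\le K$.
\end{proof}

\end{document}
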